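# A short proof of the global convergence of the modified spectral Perry conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Livieris and Pintelas showed that their modified spectral Perry conjugate gradient method satisfies $\liminf\|g_k\|=0$ under the Wolfe conditions, when the level set is bounded and the gradient is Lipschitz continuous. We give a short, self-contained proof. Its main step is one inequality, by which an exponentially weighted length of the search direction contracts at every iteration up to an additive constant. The proof needs no bounds on the spectral parameter. The free vector in the secant equation is subject to a condition that holds for the usual choices and follows from the estimate used in the original proof. An example shows that this condition cannot simply be omitted. The proof also covers the Hestenes–Stiefel variant, while counterexamples show that the Fletcher–Reeves and Polak–Ribière variants can fail to converge under the same assumptions.

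*Keywords:* Spectral conjugate gradient methods; Modified secant equation; Wolfe conditions; Lyapunov function; Global convergence

## 1. Introduction

We are concerned with the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

for a continuously differentiable, possibly nonconvex function $f$ with gradient $g$. A spectral conjugate gradient method, in the sense of Birgin and Martínez [1], takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-\frac{1}{\delta_{k+1}}g_{k+1}+\beta_{k+1}d_k,\tag{1.2}$$

with $\alpha_k>0$. Throughout, $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and the norm is Euclidean.

Hager and Zhang [2] found a correction of the update parameter $\beta_k$ that guarantees sufficient descent. Yu et al. [3] carried it over to spectral methods, and Yuan [4] used a nonnegative truncation of such parameters. Livieris and Pintelas [5] combined these ideas with the modified secant equation of Babaie-Kafaki et al. [6]. Their main result [5, Theorem 3.1] is that the resulting Perry-type method, MSP-CG, satisfies $\liminf\|g_k\|=0$ under the Wolfe conditions. They assume a bounded level set, a Lipschitz gradient and $0<\delta_{\min}\le\delta_k\le\delta_{\max}$.

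Their proof follows Gilbert and Nocedal [7], in the form given in [2, Theorem 3.2], which is the shortest earlier argument known to us. One supposes that the gradients stay away from zero and checks that $0\le\beta_{k+1}\le D\|s_k\|$, a version of Property $(*)$ of [7]. Four further steps are then needed:

1. Zoutendijk's condition gives $\sum\|d_k\|^{-2}<\infty$.
2. The increments of $d_k/\|d_k\|$ are shown to be square summable.
3. The length of the path is bounded over every sufficiently late block of iterations of a suitably chosen size.
4. The recursion for $\|d_k\|^2$ is unrolled, and the resulting products are estimated block by block.

Steps 3 and 4 are not written out in [5], which refers to [2] for them. Recent analyses of related methods are still organized around Property $(*)$ [8,9].

In this work, the four steps are replaced by a one-step inequality for the function

$$V(x,p)=\|p\|\exp\left(-D\,\frac{x^Tp}{\|p\|}\right).$$

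A step of length $t$ along $p$ multiplies $V$ by $e^{-Dt}$, and the update then multiplies the old direction by at most $Dt$. Since $Dt\,e^{-Dt}\le1/e$ for every $t\ge0$, long and short steps need not be distinguished. The directions are therefore bounded, so $f$ drops by a fixed amount at each iteration, which is impossible. We also dispense with the bounds on $\delta_k$ and with the estimate of the secant correction that [5] takes from [6]. The free vector in the secant equation must satisfy Assumption 3 below, which covers every case in which that estimate is valid.

The underlying observation, that a bounded set has no room for many long and almost parallel steps, belongs to Gilbert and Nocedal. The descent inequality and the estimate of the update parameter follow [2,3,5], and the final estimate of the decrease of $f$ is the textbook one [10]. Exponential weights are familiar from Gronwall-type arguments. Our contribution is the function $V$ and its use in Lemma 3.2, which we have not seen elsewhere.

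Section 2 describes the method, and Section 3 contains the convergence proof. Section 4, on which the proof does not depend, gives counterexamples to two broader statements. Section 5 concludes.

## 2. Modified spectral Perry conjugate gradient method

The modified secant equation used in [5,6] replaces $y_k$ by

$$z_k=y_k+\tau_k\frac{u_k}{s_k^Tu_k},\tag{2.1}$$

where $u_k$ is a vector with $s_k^Tu_k\ne0$. Here $\tau_k=\max\{\theta_k,0\}$ if $\|s_k\|\le1$ and $\tau_k=0$ otherwise, with

$$\theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k.$$

The convergence proof will use only that $\tau_k\ge0$. The spectral parameter is

$$\delta_0=1,\qquad\delta_{k+1}=\frac{s_k^Tz_k}{\|s_k\|^2}.\tag{2.2}$$

(In [5], $z_k$ and $\delta_k$ carry a tilde.) Fix $C>1/4$, and put $c=1-1/(4C)>0$ and $[t]_+=\max\{t,0\}$. Since $a-\min\{a,a'\}=[a-a']_+$, formula (2.5) of [5] reads

$$\beta_{k+1}=\frac1{\delta_{k+1}}\left[\frac{g_{k+1}^Th_k}{z_k^Td_k}-\frac{C\|h_k\|^2}{(z_k^Td_k)^2}\,g_{k+1}^Td_k\right]_+,\qquad h_k=z_k-\delta_{k+1}s_k.\tag{2.3}$$

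Descent comes from the following inequality, which goes back to [2,3].

**Lemma 2.1.** *Let $g,p,v\in\mathbb R^n$ and $b=[g^Tv-C\|v\|^2g^Tp]_+$. Then $g^T(-g+bp)\le-c\|g\|^2$.*

**Proof.** This is clear if $b=0$. Otherwise, with $t=\|v\|\,|g^Tp|$, we have $b\,g^Tp\le\|g\|t-Ct^2\le\|g\|^2/(4C)$. □

**Algorithm 2.1** (MSP-CG [5]). Given $x_0$ and $0<\sigma_1<\sigma_2<1$, repeat for $k=0,1,\dots$

Step 1: Stop if $g_k=0$.

Step 2: Form $d_k$ from (1.2) and (2.1)–(2.3).

Step 3: Set $x_{k+1}=x_k+\alpha_kd_k$, with any $\alpha_k>0$ satisfying the Wolfe conditions

$$f_{k+1}-f_k\le\sigma_1g_k^Ts_k,\tag{2.4}$$

$$g_{k+1}^Td_k\ge\sigma_2g_k^Td_k.\tag{2.5}$$

**Remarks.** It is convenient to work with $p_k=\delta_kd_k$ and $v_k=h_k/(z_k^Tp_k)$. Multiplying the recursion in (1.2) by $\delta_{k+1}$ gives

$$p_0=-g_0,\qquad p_{k+1}=-g_{k+1}+b_kp_k,\qquad b_k=\left[g_{k+1}^Tv_k-C\|v_k\|^2g_{k+1}^Tp_k\right]_+.\tag{2.6}$$

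Until the algorithm stops, all these quantities are well defined, and

$$\delta_k>0,\qquad g_k^Tp_k\le-c\|g_k\|^2,\qquad s_k^Tz_k=s_k^Ty_k+\tau_k\ge s_k^Ty_k>0.\tag{2.7}$$

Indeed, the first two relations hold for $k=0$. At any index they imply the third, by (2.5). The third gives the first two at the next index, by (2.2) and Lemma 2.1. In particular, $s_k$ is a positive multiple of $p_k$.

## 3. Convergence analysis

The assumptions on $f$ are those of [5].

**Assumption 1.** There is $B>0$ such that $\|x\|\le B$ on $\mathcal L=\{x\mid f(x)\le f(x_0)\}$.

**Assumption 2.** The gradient $g$ is Lipschitz continuous, with constant $L>0$, on a neighborhood of $\mathcal L$.

By (2.4), the iterates lie in the compact set $\mathcal L$. Hence $\{f_k\}$ is bounded below, $\|s_k\|\le2B$, $\|y_k\|\le L\|s_k\|$, and $\|g_k\|\le M$ for some constant $M$.

The vector $u_k$ cannot be completely arbitrary (Proposition 4.1). In [5] it is restricted implicitly: the proof there rests on the bound $\|z_k\|\le4L\|s_k\|$, and the computations use $u_k=s_k$. We need less.

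**Assumption 3.** There is $K>0$ such that $\dfrac{\|z_k\|}{s_k^Tz_k}\le K\dfrac{\|s_k\|}{s_k^Ty_k}$ for all $k$.

By (2.7), any bound $\|z_k\|\le K\|s_k\|$ implies Assumption 3. For the usual choices of $u_k$, including those satisfying the angle condition of [11], it holds automatically.

**Lemma 3.1.** *Under Assumptions 1 and 2, Assumption 3 holds if $u_k=s_k$ for all $k$, if $u_k=y_k$ for all $k$, or if $|s_k^Tu_k|\ge m\|s_k\|\|u_k\|$ for all $k$ and a fixed $m\in(0,1]$.*

**Proof.** Omit the index $k$. By (2.1), $z/s^Tz$ is a convex combination of $y/s^Ty$ and $u/s^Tu$. The first vector has norm at most $L\|s\|/s^Ty$, which settles the case $u=y$. Under the angle condition, which includes $u=s$, the second has norm at most $1/(m\|s\|)\le(L/m)\|s\|/s^Ty$. □

The next lemma is the heart of the proof. It involves neither the objective function nor the line search.

**Lemma 3.2.** *Let $B,D,M>0$, and let $x_k,p_k\in\mathbb R^n$ be such that $s_k=x_{k+1}-x_k$ is a nonnegative multiple of $p_k$. Suppose that, for all $k$,*

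$$\|x_k\|\le B,\qquad\|p_{k+1}-b_kp_k\|\le M,\qquad0\le b_k\le D\|s_k\|.$$

*Then $\{p_k\}$ is bounded.*

**Proof.** Let $V(x,p)=\|p\|e^{-Dx^Tw}$, where $w=p/\|p\|$, and let $V(x,0)=0$. For $\|x\|\le B$ and $p\neq0$, the gradient

$$\nabla_pV=e^{-Dx^Tw}\left(w-D(I-ww^T)x\right)$$

has norm at most $\Lambda=(1+DB)e^{DB}$. As $V(x,\cdot)$ is also continuous at $0$, it is $\Lambda$-Lipschitz on $\mathbb R^n$. Thus $V_k=V(x_k,p_k)$ satisfies

$$V_{k+1}\le V(x_k+s_k,\,b_kp_k)+\Lambda M=b_ke^{-D\|s_k\|}\,V_k+\Lambda M\le\frac1eV_k+\Lambda M.\tag{3.1}$$

The equality holds because $b_k\ge0$ and $s_k$ points along $p_k$. The last inequality uses $te^{-t}\le1/e$. By induction $V_k\le\max\{V_0,2\Lambda M\}$, and $\|p_k\|\le e^{DB}V_k$. □

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $u_k=s_k$ or, more generally, let Assumption 3 hold. Then Algorithm MSP-CG either stops at a stationary point or satisfies*

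$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Otherwise there is $\mu>0$ with $\|g_k\|\ge\mu$ for all $k$. By (2.5) and (2.7),

$$y_k^Tp_k\ge(1-\sigma_2)|g_k^Tp_k|\ge(1-\sigma_2)c\mu^2=:\kappa,\qquad-g_{k+1}^Tp_k\le|g_k^Tp_k|\le\frac{y_k^Tp_k}{1-\sigma_2}.\tag{3.2}$$

By (2.2), $h_k$ is the component of $z_k$ orthogonal to $s_k$, so $\|h_k\|\le\|z_k\|$. Since $p_k$ is a positive multiple of $s_k$, Assumption 3 gives

$$\|v_k\|\le\frac{K\|s_k\|}{y_k^Tp_k}.\tag{3.3}$$

Inserting (3.2) and (3.3) in (2.6), we get

$$0\le b_k\le\|v_k\|\left(M+\frac{C\|v_k\|\,y_k^Tp_k}{1-\sigma_2}\right)\le\frac K\kappa\left(M+\frac{2BCK}{1-\sigma_2}\right)\|s_k\|.$$

Lemma 3.2 now gives a constant $P$ with $\|p_k\|\le P$ for all $k$. Hence $\kappa\le y_k^Tp_k\le LP\|s_k\|$, and (2.4) yields

$$f_k-f_{k+1}\ge\sigma_1\frac{|g_k^Tp_k|}{\|p_k\|}\,\|s_k\|\ge\sigma_1\,\frac{c\mu^2}{P}\cdot\frac{\kappa}{LP}>0$$

for all $k$. This is impossible, because $\{f_k\}$ is bounded below. □

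Two variants require no new argument. The Hestenes–Stiefel variant MSHS [5, (3.17)] takes $h_k=z_k$ in (2.3). The implementation in [5] safeguards $\delta_k$, so that it need not equal the quotient (2.2).

**Theorem 3.2.** *Under Assumptions 1–3, the conclusion of Theorem 3.1 holds for MSHS. It also holds for both methods if $\delta_1,\delta_2,\dots$ are replaced by any positive numbers bounded above by a constant $\bar\delta$.*

**Proof.** Relations (2.6) and (2.7) remain valid, and the form of $h_k$ was used only to obtain (3.3). For MSHS, $\|h_k\|=\|z_k\|$, so (3.3) is unchanged. For safeguarded MSP-CG, $\|h_k\|\le\|z_k\|+\bar\delta\|s_k\|$ and $z_k^Tp_k\ge y_k^Tp_k$, so (3.3) holds with $K+\bar\delta$ in place of $K$. □

## 4. Counterexamples

In this section $n=2$, $C>1/4$ is arbitrary, and the Wolfe parameters satisfy $\sigma_1\le1/2\le\sigma_2$. Every stepsize is chosen so that

$$g_{k+1}^Tp_k=\tfrac12g_k^Tp_k.\tag{4.1}$$

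This gives (2.5). If $f$ is convex along the step, it also gives (2.4), because then $f_{k+1}-f_k\le g_{k+1}^Ts_k=\frac12g_k^Ts_k$.

We first show that some restriction on $u_k$ is necessary, both here and in [5, Theorem 3.1].

**Proposition 4.1.** *If $u_k$ is only required to satisfy $s_k^Tu_k\ne0$, then MSP-CG can converge to a nonstationary point, although Assumptions 1 and 2 hold and $\{\delta_k\}$ is bounded above and away from zero.*

**Proof.** Let $f(\xi,\eta)=\frac12(\xi^2+\eta^2)+e^{-\xi}$ and $x_0=(1,1)$. This function is smooth and $\nabla^2f\succeq I$, so Assumptions 1 and 2 hold. Put $w_k=p_k/\|p_k\|$ and $\gamma_k=-g_k^Tw_k$. By strong convexity, the step (4.1) exists and $\|s_k\|\le y_k^Tw_k=\gamma_k/2$.

We have $g_0=(1-1/e,1)$. The line $\ell=x_0+\mathbb Rw_0$ meets $\{\eta=0\}$ only at the nonstationary point $(1/e,0)$, so it misses the unique stationary point $x^*$. Fix $\varepsilon>0$ so small that $4\varepsilon<\operatorname{dist}(x^*,\ell)$ and every vector within $\varepsilon$ of $w_0$ has a negative first coordinate. We choose the $u_k$ so that

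$$\|w_k-w_0\|<\varepsilon,\qquad\gamma_k\le2(3/4)^k.\tag{4.2}$$

This holds for $k=0$. If it holds for $k$, then $\|s_k\|\le1$, and $q(t)=f(x_k+ts_k)$ has $q'''>0$. Integration by parts gives

$$\theta_k=3\int_0^1t(1-t)q'''(t)\,dt>0,$$

so $\tau_k>0$. Take $u_k=s_k+\lambda\nu_k$, where $\nu_k$ is a unit vector orthogonal to $s_k$. As $\lambda\to\infty$, the numbers $z_k^Tp_k$ and $\delta_{k+1}$ stay fixed, while $\|v_k\|\to\infty$. Since $g_{k+1}^Tp_k<0$, (2.6) gives $b_k\to\infty$. Hence $w_{k+1}\to w_k$ and $\gamma_{k+1}\to\gamma_k/2$, and a large $\lambda$ gives (4.2) for $k+1$.

It follows that $\sum\|s_k\|\le4$, and that $x_k$ converges to a point within $4\varepsilon$ of $\ell$. This point is not $x^*$. Finally, $\delta_{k+1}=(s_k^Ty_k+\theta_k)/\|s_k\|^2$ is at least $1$, and it is bounded above because $s_k^Ty_k\le L\|s_k\|^2$ and $\theta_k=O(\|s_k\|^3)$. □

Theorem 3.2 of [5], stated there without proof, also asserts convergence for the Fletcher–Reeves and Polak–Ribière variants [5, (3.18) and (3.19)]. In terms of $p_k=\delta_kd_k$, these are the recursion (2.6) with

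$$v_k=\frac{g_{k+1}}{\|g_k\|^2}\quad\text{(MSFR)},\qquad v_k=\frac{z_k}{\|g_k\|^2}\quad\text{(MSPR)}.$$

Both satisfy (2.7), by Lemma 2.1. The convergence assertion, however, fails for both.

**Proposition 4.2.** *For each of MSFR and MSPR, with $u_k=s_k$, there are a smooth function satisfying Assumptions 1 and 2 and a sequence of Wolfe steps such that $\{\delta_k\}$ is bounded above and away from zero and $\inf_k\|g_k\|>0$.*

**Proof.** Let $x_0=(1,1)$ and $f(x)=\frac12\|x\|^2+\psi(x)$. Here $\psi$ is smooth with compact support in $\{\|x\|^2>5/4\}$, and $\nabla\psi(x_0)=(-1,0)$, $\psi(x_0)=A\ge0$. Then $g_0=(0,1)$. The stepsize $\alpha_0=1/2$ satisfies (2.4) and (4.1), and gives

$$x_1=g_1=(1,\tfrac12),\qquad\theta_0=6A,\qquad z_0=(1,-\tfrac12-12A),\qquad\delta_1=1+24A.$$

For $k\ge1$, let $\phi_k$ be the angle between $p_k$ and $-x_k$, and take the step of length $\frac12\|x_k\|\cos\phi_k$. Then

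$$\|x_{k+1}\|^2=\left(1-\tfrac34\cos^2\phi_k\right)\|x_k\|^2.$$

By induction, the iterates stay in the disc $\|x\|^2\le5/4$, (4.1) holds, and $g_k=x_k$, $z_k=s_k$, $\delta_{k+1}=1$. It therefore suffices to prove that $\sum\cos^2\phi_k<\infty$.

Put $r_k=-x_k^Tp_k>0$ and $R_k=r_k/\|x_k\|^2$. From (2.6) and (4.1),

$$r_{k+1}=\|x_{k+1}\|^2+\tfrac12b_kr_k,\qquad\det(x_{k+1},p_{k+1})=b_k\det(x_k,p_k).$$

Since $\tan\phi_k=|\det(x_k,p_k)|/r_k$, we obtain

$$\tan\phi_{k+1}=2\left(1-\frac1{R_{k+1}}\right)\tan\phi_k,\qquad\tan\phi_1=\frac{4b_0}{5+2b_0}<2,\qquad R_1=1+\tfrac25b_0.\tag{4.3}$$

If all $b_k$ are positive and $R_k\to\infty$, then $\tan\phi_k$ is positive and eventually grows geometrically, as required. We check these two properties.

For MSFR, take $A=0$. All $b_k$ are positive because $g_{k+1}^Tp_k<0$, and

$$R_{k+1}=1+\tfrac12R_k+\tfrac C4R_k^2\ge R_k+c.$$

For MSPR, $b_k=\frac18[CR_k-2]_+\cos^2\phi_k$ for $k\ge1$. Put $W_k=CR_k\cos^2\phi_k$. If $W_k\ge128$, then $b_k\ge W_k/16\ge8$, so $R_{k+1}\ge4R_k$. Also $\cos^2\phi_{k+1}\ge\frac14\cos^2\phi_k$ by (4.3), and hence $W_{k+1}\ge W_k$. It remains to arrange that $b_0>0$ and $W_1\ge128$. Both hold for large $A$, since $W_1\ge CR_1/5$ and $b_0=[g_1^Tz_0+\frac C2\|z_0\|^2]_+\to\infty$ as $A\to\infty$. □

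## 5. Conclusions and future research

Under Assumptions 1–3, the global convergence of MSP-CG and MSHS follows from the Wolfe conditions and the single inequality (3.1), without any bounds on the spectral parameter. Assumption 3 holds for the usual secant vectors and cannot simply be omitted. The corresponding statement for MSFR and MSPR is false.

Lemma 3.2 does not depend on the formula for the update parameter, so it is available whenever the iterates and gradients are bounded and $0\le b_k\le D\|s_k\|$. Its bound is exponential in $DB$, and in Theorem 3.1 the constant $D$ is of order $\mu^{-2}$. We leave open whether the number of iterations that MSP-CG needs to reach $\|g_k\|<\mu$ is bounded by a polynomial in $1/\mu$.
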